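# Queueing Bandits in Heavy Traffic: The Exact Size of a Bounded Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

A queue is served by one of $K$ servers with unknown rates $\mu_1>\mu_2\ge\dots\ge\mu_K$, and servers can be probed at no cost while the queue is empty. The cumulative queue length regret can then be kept bounded in time. We determine how large this bound must be when the slack $\epsilon$ between $\mu_1$ and the arrival rate is small.

We give a parameter-free policy whose total regret is equivalent, as $\epsilon\to0$, to
$$2\mu_1\Big(\sum_{i\ge2}\frac{\sqrt{\mu_1-\mu_i}}{\mathrm{kl}(\mu_i,\mu_1)}\Big)^2\,\frac{\log^2(1/\epsilon)}{\epsilon}.$$
We also prove that no policy with bounded regret on all stable instances can guarantee a smaller rate or a smaller constant, even for a single vector $\mu$.

## 1 INTRODUCTION

In a queueing bandit, jobs arrive at random and wait for service. In each time slot a controller activates one of several servers, which succeeds with a probability that the controller does not know. The standard example is a wireless transmitter that buffers packets and has to find the best of several channels. Performance is measured by the *queue length regret*: the total waiting time in excess of that of a controller who always uses the best server.

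This problem differs from the classical bandit in that some observations are free. When the queue is empty, the transmitter can test any channel without delaying a packet. Stahlbuhk, Shrader and Modiano (2021) proved that these probes make the regret bounded in time, whereas policies that ignore the queue suffer logarithmic regret.

Their theorem settles the dependence on the horizon and leaves open the size of the bound. They note that their policies are designed for ease of analysis and do not make it small, and they leave the study of better ones to future work. The question matters most in heavy traffic, where the arrival rate is within a small $\epsilon$ of the best service rate. Free probes then have frequency of order $\epsilon$, and a lost service may delay a very long run of jobs. The controller cannot simply wait for the next probe either: if it has chosen the wrong server, the queue may never empty again.

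We solve this problem in the sense in which Lai and Robbins (1985) solved the classical one, by finding the optimal rate and the optimal instance-dependent constant. The rate is $\log^2(1/\epsilon)/\epsilon$. It is attained by a simple policy. While jobs are waiting, it runs KL-UCB with time replaced by the *squared queue length*. While the queue is empty, it probes each suboptimal server in proportion to the square root of its gap divided by its divergence from the best server.

Section 2 presents the model and rewrites the regret as a weighted bandit regret. Section 3 states the lower bounds, and Section 4 gives the policy and its guarantee. All proofs are in the appendix.

### 1.1 RELATED WORKS

Krishnasamy, Sen, Johari and Shakkottai (2021) study the excess queue length at a given time $t$, for policies that use only service observations. They show that it eventually decays like $1/t$ up to logarithms, so that its sum diverges. Our model and our criterion are those of Stahlbuhk et al. (2021), which is the closest work. Lee and Kim (2026) obtain bounded regret together with a guarantee against adversarial servers. To our knowledge, the optimal order in $\epsilon$ of this bounded regret was not known.

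Freund, Lykouris and Weng (2023) study the dependence on the slack through a different criterion, the largest time-averaged regret. They show that its worst case over service rates is $K/\epsilon$ up to a logarithm. For this quantity, which is smaller than the total regret, they extract a guarantee of order $\epsilon^{-4}$ from the analysis of Stahlbuhk et al. Bae and Lee (2026) give worst-case bounds on the excess queue length at a given time in a contextual model. Neither result bounds the regret accumulated over an infinite horizon.

Free or cheap exploration has also been studied when it arrives independently of the learner's actions. In opportunistic bandits (Wu, Guo and Liu, 2018), an exogenous load multiplies the regret of each round. Degenne, Garcelon and Perchet (2018) show that free observations arriving at rate $\epsilon$ lead to a regret of order $\log(1/\epsilon)$. We use their method for bounding a finite regret from below: make the change of measure at a finite horizon that depends on $\epsilon$, then use the monotonicity of the regret. In a queue, the weights and the free observations both depend on the policy, and the rate is different.

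The other tools we borrow are the change of measure of Lai and Robbins (1985), the quadratic drift method for queues (see Eryilmaz and Srikant, 2012), the KL-UCB index and its standard analysis (Garivier and Cappé, 2011; Lattimore and Szepesvári, 2020, Chapter 10), and the tracking of estimated proportions with forced sampling (Garivier and Kaufmann, 2016).

## 2 QUEUEING BANDITS AND QUEUE LENGTH REGRET

### 2.1 THE MODEL

An instance consists of an arrival rate $\lambda\in(0,1)$ and service rates $\mu\in(0,1)^K$ with a unique maximum, where $K\ge2$. At each slot $t=0,1,\dots$ the policy chooses a server $I_t$. It then observes an offered service $S_t\sim\mathrm{Ber}(\mu_{I_t})$ and an arrival $A_t\sim\mathrm{Ber}(\lambda)$, drawn independently. The queue evolves as
$$Q_0=0,\qquad Q_{t+1}=(Q_t-S_t)^++A_t .$$
A slot is *idle* if $Q_t=0$ and *busy* otherwise. The offered service is observed in both cases. A policy may be randomized and may use all past observations. Unless stated otherwise, it knows neither $\lambda$ nor $\mu$.

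For notation, server 1 is the best. The slack is $\epsilon=\mu_1-\lambda$, and the instance is *stable* if $\epsilon>0$. Let $Q^*_t$ be the queue obtained by always using server 1. The regret is
$$R_T(\lambda,\mu)=\sum_{t<T}\mathbb E[Q_t-Q^*_t].$$
It is nondecreasing in $T$, and we study its limit $R_\infty\in[0,\infty]$.

We write $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence, $\Delta_i=\mu_1-\mu_i$ and $\Delta=\min_{i\ge2}\Delta_i$. For $i\ge2$ let $d_i=\mathrm{kl}(\mu_i,\mu_1)$. The optimal constant $\Gamma(\mu)$ is given by
$$r_i=\frac{\sqrt{\Delta_i}}{d_i},\qquad r=\sum_{i\ge2}r_i,\qquad \Gamma(\mu)=2\mu_1r^2 .$$

A *mistake* is a busy slot with $I_t\neq1$. Among the slots $s<t$, let $N_i(t)$ count the uses of server $i$, let $L_t$ count the idle slots, and let $B_t$ count the mistakes. The $n$-th use of server $i$ occurs at slot $\tau_{i,n}$, and the $k$-th idle slot is $\rho_k$. These times are infinite if no such slot exists.

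### 2.2 A WEIGHTED BANDIT PROBLEM

For any instance, stable or not, define
$$W_T(\lambda,\mu)=\mathbb E\sum_{t<T}\Delta_{I_t}Q_t .$$
This is the usual bandit regret, with each slot weighted by the current queue length.

**Lemma 1.** *For every policy and every stable instance, $R_\infty=W_\infty/\epsilon$.*

Using server $i$ at queue length $q$ therefore costs exactly $\Delta_iq/\epsilon$. It remains to show that the optimal $W_\infty$ is asymptotically $\Gamma(\mu)\log^2(1/\epsilon)$.

## 3 LOWER BOUNDS

A policy that always uses server 1 has no regret on $\mu$, so an instance-dependent lower bound needs a restriction on the policy. We require only the property established by Stahlbuhk et al. (2021).

**Definition 1.** A policy is *bounded* if $R_\infty<\infty$ on every stable instance.

No rate is imposed, and no uniformity over instances.

### 3.1 THE CRITICAL QUEUE

Fix $\mu$. Let $\mathbb P^0$ and $\mathbb E^0$ refer to the critical arrival rate $\lambda=\mu_1$, and put $w(T)=W_T(\mu_1,\mu)$. For almost $\epsilon^{-2}$ slots, a queue with slack $\epsilon$ cannot be distinguished from the critical one.

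**Lemma 2.** *Let $T_\epsilon=\lfloor\epsilon^{-2}/\log^2(1/\epsilon)\rfloor$. For every policy and every vector $\mu'$ of service rates, as $\epsilon\to0$,*
$$W_{T_\epsilon}(\mu_1-\epsilon,\mu')\ge(1-o(1))\,W_{T_\epsilon}(\mu_1,\mu')-2 .$$
*The $o(1)$ term depends only on $\epsilon$ and $\mu_1$.*

Since $W_T$ is nondecreasing in $T$, Lemmas 1 and 2 give
$$\epsilon R_\infty(\mu_1-\epsilon,\mu)\ge(1-o(1))\,w(T_\epsilon)-2,\qquad \log^2T_\epsilon\sim4\log^2(1/\epsilon).\tag{1}$$

Under $\mathbb P^0$ the queue is a submartingale, with compensator
$$G_t=\mu_1L_t+\sum_{s<t}\Delta_{I_s}\mathbb 1\{Q_s>0\}.$$
The next lemma is the main step. A bounded policy has to pay for about $\log T/d_i$ samples of server $i$, and the price of each is proportional to the compensator at the time it is taken.

**Lemma 3.** *Consider a bounded policy. For $i\ge2$ fix $0<a_i<1/d_i$, and let $n_i=\lceil a_i\log T\rceil$. As $T\to\infty$,*
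$$(1+o(1))\,w(2T)\ \ge\ \sum_{i\ge2}\Delta_i\sum_{n=1}^{n_i}\mathbb E^0\big[\min\{G_{\tau_{i,n}},\log^2T\}\big]-o(1).$$

Idle slots increase $G$, so waiting for a free observation has a cost in expectation. Usually the observation does arrive. Occasionally the queue first makes a very long excursion, and the sample must then be taken at a large queue length.

### 3.2 THE RATE AND THE CONSTANT

Every use of server $i$, free or not, adds at least $\Delta_i$ to $G$. This produces the square of the Lai–Robbins constant.

**Theorem 1.** *For every bounded policy and every $\mu$,*
$$\liminf_{\epsilon\to0}\frac{\epsilon\,R_\infty(\mu_1-\epsilon,\mu)}{\log^2(1/\epsilon)}\ \ge\ 2\Big(\sum_{i\ge2}\frac{\Delta_i}{d_i}\Big)^2 .$$
*The same holds for a policy that is told $\lambda$, provided that for every $\mu'$ the map $\lambda\mapsto R_\infty(\lambda,\mu')$ is bounded on compact subsets of $(0,\max_j\mu'_j)$.*

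A larger constant is needed to cover all small slacks at once. Informally, if server $i$ receives a share $p_i$ of the idle slots, its $n$-th sample is taken when $G\approx\mu_1n/p_i$. Summing over $n\le2\log(1/\epsilon)/d_i$ gives the constant
$$2\mu_1\sum_{i\ge2}\frac{\Delta_i}{p_id_i^2}.$$
Its minimum is $\Gamma(\mu)$, reached at $p_i=r_i/r$. A general policy may change its shares over time and may also explore while busy. The next theorem shows that neither lowers the constant.

**Theorem 2.** *For every bounded policy and every $\mu$,*
$$\limsup_{\epsilon\to0}\frac{\epsilon\,R_\infty(\mu_1-\epsilon,\mu)}{\log^2(1/\epsilon)}\ \ge\ \Gamma(\mu).$$

For small gaps, $d_i$ is of order $\Delta_i^2$, and the optimal shares are proportional to $\Delta_i^{-3/2}$.

## 4 ALGORITHM AND UPPER BOUND

The lower bound indicates how many samples are needed. A critical excursion that reaches height $q$ lasts about $q^2$ slots, so it calls for $\log(q^2)/d_i$ samples of server $i$. This suggests the exploration level $2\log Q_t$.

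Let $\hat\mu_i(t)$ be the mean of the $N_i(t)$ observations of server $i$. In a busy slot, define
$$U_i(t)=\sup\big\{u\in[\hat\mu_i(t),1]:\ N_i(t)\,\mathrm{kl}(\hat\mu_i(t),u)\le2\log Q_t\big\},$$
with $U_i(t)=1$ if $N_i(t)=0$. For $x<y$ let $\psi(x,y)=\mathrm{kl}(x,y)/\sqrt{y-x}$, which may be infinite, and let $\psi(x,x)=0$. Thus $\psi(\mu_i,\mu_1)=1/r_i$.

> **Algorithm 1.** At slot $t$, with ties broken by any fixed rule:
>
> 1. If the slot is busy, use a server maximizing $U_i(t)$.
> 2. If it is the $k$-th idle slot and $\min_iN_i(t)<\sqrt k$, use a server minimizing $N_i(t)$. Such a slot is called *forced*.
> 3. In any other idle slot, let $J$ maximize $\hat\mu_j(t)$, and use a server $i\ne J$ minimizing $N_i(t)\,\psi(\hat\mu_i(t),\hat\mu_J(t))$.

The algorithm has no parameter and never estimates the slack.

**Theorem 3.** *Algorithm 1 is bounded. For every $\mu$ and every $\delta>0$ there is a constant $C=C(\mu,\delta)$ such that, for all $0<\epsilon\le\Delta/2$,*
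$$R_\infty(\mu_1-\epsilon,\mu)\le\frac{(1+\delta)\,\Gamma(\mu)\log^2(1/\epsilon)+C}{\epsilon}
\qquad\text{and}\qquad
\sup_t\mathbb E[Q_t-Q_t^*]\le C .$$
*Moreover, for every $\mu$,*
$$\lim_{\epsilon\to0}\frac{\epsilon\,R_\infty(\mu_1-\epsilon,\mu)}{\log^2(1/\epsilon)}=\Gamma(\mu).$$

A single policy thus matches Theorem 2 for all service rates. Its expected excess queue also stays bounded as $\epsilon\to0$, although the optimal stationary queue has length of order $1/\epsilon$.

The algorithm is most optimistic when the queue is long, which is when exploration is most expensive. The reason is that a long queue is also the situation in which a wrong choice of server is most harmful. Once a few idle slots have been observed, the queue rarely grows enough to trigger further exploration.

## 5 CONCLUSION

We identified the heavy-traffic cost of learning the best server of a queue. The optimal total regret is $\Gamma(\mu)\log^2(1/\epsilon)/\epsilon$ to first order, and a KL-UCB rule driven by the queue length attains it.

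The result concerns fixed Bernoulli service rates and an initially empty queue. We have not optimized the additive constant in Theorem 3. Gaps that shrink with $\epsilon$, and systems with several queues, are not covered.

## References

- S. Bae and D. Lee. Learning while scheduling jobs under context-dependent service rates: An anytime rate-optimal algorithm. arXiv:2610.06006, 2026.
- R. Degenne, E. Garcelon and V. Perchet. Bandits with side observations: Bounded vs. logarithmic regret. *UAI*, 2018.
- A. Eryilmaz and R. Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. *Queueing Systems*, 2012.
- D. Freund, T. Lykouris and W. Weng. The transient cost of learning in queueing systems. arXiv:2308.07817, 2023.
- A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 2011.
- A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
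- S. Krishnasamy, R. Sen, R. Johari and S. Shakkottai. Learning unknown service rates in queues: A multiarmed bandit approach. *Operations Research*, 2021.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- J. Lee and C. Kim. A parameter-free best-of-both-worlds policy for queueing bandits. arXiv:2611.02431, 2026.
- T. Stahlbuhk, B. Shrader and E. Modiano. Learning algorithms for minimizing queue length regret. *IEEE Transactions on Information Theory*, 2021.
- H. Wu, X. Guo and X. Liu. Adaptive exploration-exploitation tradeoff for opportunistic bandits. *ICML*, 2018.

## A PRELIMINARIES

### A.1 Two Constructions

Let $\mathcal F_t$ be generated by the internal randomness of the policy and by $(A_s,S_s)_{s<t}$. Then $Q_t$ and $I_t$ are $\mathcal F_t$-measurable, and $\tau_{i,n}$ and $\rho_k$ are stopping times. We use two constructions, which give the same law to the history.

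In the *slot construction*, we draw independent uniform variables $\xi_t$ and set $S_t=\mathbb 1\{\xi_t\le\mu_{I_t}\}$. The queue $Q^*$ has the same arrivals and the services $S^*_t=\mathbb 1\{\xi_t\le\mu_1\}$. Since $x\mapsto(x-s)^+$ is nondecreasing and 1-Lipschitz, induction gives
$$0\le Q_t-Q^*_t\le B_t.\tag{2}$$

In the *stack construction*, each server $i$ has an independent i.i.d. sequence $X_i=(X_{i,n})_{n\ge1}$, and its $n$-th use reveals $X_{i,n}$. Let $\mathcal F^i_t=\mathcal F_t\vee\sigma(X_i)$. Given $\mathcal F^i_t$, the arrival $A_t$ keeps its law. On $\{I_t\ne i\}$, so does the pair $(A_t,S_t)$.

### A.2 Proof of Lemma 1

Let $g(q)=q^2+(1-2\lambda)q$. Suppose that $Q_t=q\ge1$ and $\mu_{I_t}=m$. The increment $A_t-S_t$ has mean $\lambda-m$ and second moment $\lambda+m-2\lambda m$. Hence
$$\mathbb E[g(Q_{t+1})-g(Q_t)\mid\mathcal F_t]=2Q_t(\Delta_{I_t}-\epsilon)+2\lambda(1-\lambda).$$
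This also holds when $Q_t=0$, because $\lambda g(1)=2\lambda(1-\lambda)$. Sum over $t<T$ and subtract the same identity for $Q^*$:
$$W_T-\epsilon R_T=\tfrac12\,\mathbb E[g(Q_T)-g(Q^*_T)].$$
We have $0\le g(q+1)-g(q)\le2(q+1)$ and $Q_T\le T$. By (2),
$$0\le W_T-\epsilon R_T\le T\,\mathbb E[Q_T-Q^*_T].$$
If $R_\infty=\infty$, then $W_\infty=\infty$. Otherwise the nonnegative series $\sum_T\mathbb E[Q_T-Q_T^*]$ converges, so the right-hand side tends to zero along a subsequence. Both $W_T$ and $R_T$ are monotone, and the lemma follows. ∎

## B LOWER BOUND PROOFS

### B.1 Proof of Lemma 2

Let $T=T_\epsilon$ and $\lambda=\mu_1-\epsilon$. The density of the first $T$ slots under arrival rate $\lambda$, with respect to arrival rate $\mu_1$, is
$$Z=\exp\Big(-T\,\mathrm{kl}(\mu_1,\lambda)-\theta\sum_{t<T}(A_t-\mu_1)\Big),\qquad \theta=\log\frac{\mu_1(1-\lambda)}{\lambda(1-\mu_1)}.\tag{3}$$
Here $\theta=O(\epsilon)$ and $\mathrm{kl}(\mu_1,\lambda)=O(\epsilon^2)$.

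Under arrival rate $\mu_1$, Hoeffding's inequality bounds the sum in (3) by $\sqrt{T\log T}$ in absolute value, outside an event of probability at most $2T^{-2}$. Since $\epsilon^2T\log T\to0$, we have $Z\ge1-o(1)$ outside that event. The random variable whose mean is $W_T$ lies in $[0,T^2]$, so the exceptional event contributes at most 2. ∎

### B.2 Proof of Lemma 3

**The compensator grows.** In the slot construction,
$$0\le Q_s\le\sum_{u<s}(A_u-S^*_u)+L_s+B_s .$$
Thus $L_T+B_T\ge\max_{s\le T}\sum_{u<s}(S_u^*-A_u)$. Under $\mathbb P^0$ these sums form a nondegenerate symmetric random walk with steps in $\{-1,0,1\}$. The reflection principle and the Berry–Esseen theorem give, uniformly in $x\ge1$,
$$\mathbb P^0(L_T+B_T<x)=O(x/\sqrt T).\tag{4}$$
Since $G_T\ge\Delta(L_T+B_T)$, we have $G_\infty=\infty$ almost surely, and
$$\mathbb P^0(G_T<\log^2T)=O(T^{-1/2}\log^2T).\tag{5}$$

**Change of measure.** We now use the stack construction. Fix $i\ge2$ and $n\le n_i$, and write $\tau=\tau_{i,n}$. Choose $\mu_i'\in(\mu_1,1)$ and $b<1$ such that $a_i\,\mathrm{kl}(\mu_i,\mu_i')<b$. Let $\mu'$ be $\mu$ with $\mu_i$ replaced by $\mu'_i$, and let $\mathbb E'$ refer to the instance $(\mu_1,\mu')$. This instance is stable and its best server is $i$. By Lemma 1 and boundedness, there is a finite $C'$, independent of $T$, such that
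$$\sum_{t<2T}\mathbb E'[Q_t\mathbb 1\{I_t\ne i\}]\le\frac{W_{2T}(\mu_1,\mu')}{\mu_i'-\mu_1}\le C'.\tag{6}$$

Let $E$ be the event that the likelihood ratio of $X_{i,1},\dots,X_{i,n_i}$, under $\mu_i$ against $\mu'_i$, is at most $T^b$. By Hoeffding's inequality, $\mathbb P^0(E^c)\le T^{-c}$ for some $c>0$ and all large $T$.

The variable $Q_t\mathbb 1\{\tau>t,\ I_t\ne i\}$ depends on $X_i$ only through its first $n_i$ entries. Therefore
$$\mathbb E^0[\mathbb 1_EQ_t\mathbb 1\{\tau>t,\ I_t\ne i\}]\le T^b\,\mathbb E'[Q_t\mathbb 1\{I_t\ne i\}].$$
The slots with $I_t=i$ are counted in $w(2T)$, so
$$\frac1T\sum_{t=T}^{2T-1}\mathbb E^0[\mathbb 1_EQ_t\mathbb 1\{\tau>t\}]\le C'T^{b-1}+\frac{w(2T)}{\Delta_iT}.\tag{7}$$

**Optional stopping.** Write $Q_t=G_t+M_t+M'_t$, where
$$M_t=\sum_{s<t}\mathbb 1\{I_s=i,\ Q_s>0\}(\mu_i-S_s),$$
$$M'_t=\sum_{s<t}\big[A_s-\mu_1+\mathbb 1\{I_s\ne i,\ Q_s>0\}(\mu_{I_s}-S_s)\big].$$
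The process $M'$ is an $(\mathcal F^i_t)$-martingale and $E\in\mathcal F_0^i$, so $\mathbb E^0[\mathbb 1_EM'_{\tau\wedge t}]=0$. The process $M$ is an $(\mathcal F_t)$-martingale with $|M_{\tau\wedge t}|\le n_i$, so
$$\mathbb E^0[\mathbb 1_EM_{\tau\wedge t}]=-\mathbb E^0[\mathbb 1_{E^c}M_{\tau\wedge t}]\ge-n_iT^{-c}.$$

For $t\ge T$, on the event $\{G_T\ge\log^2T\}$, we have $G_{\tau\wedge t}\ge\min\{G_\tau,\log^2T\}$. Using (5), we obtain for some $c'>0$
$$\mathbb E^0[\mathbb 1_EQ_{\tau\wedge t}]\ge\mathbb E^0[\min\{G_\tau,\log^2T\}]-O(T^{-c'}).$$
For $t<2T$ we also have $Q_{\tau\wedge t}\le Q_\tau\mathbb 1\{\tau<2T\}+Q_t\mathbb 1\{\tau>t\}$. Average over $T\le t<2T$ and apply (7):
$$\mathbb E^0[Q_\tau\mathbb 1\{\tau<2T\}]\ge\mathbb E^0[\min\{G_\tau,\log^2T\}]-O(T^{-c'})-C'T^{b-1}-\frac{w(2T)}{\Delta_iT}.$$
Multiply by $\Delta_i$ and sum over the $O(\log T)$ pairs $(i,n)$. The left-hand sides add up to at most $w(2T)$, which proves the lemma. ∎

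The error terms in this proof depend on the policy only through the constants $C'$ in (6).

### B.3 Proof of Theorem 1

Order the pairs $(i,n)$, for $i\ge2$ and $n\le n_i$, by increasing $\tau_{i,n}$, with infinite times last. Each use of server $j$ adds at least $\Delta_j$ to $G$, and $G_\infty=\infty$. Hence $G_{\tau_{i,n}}$ is at least the sum of the gaps of the pairs that precede $(i,n)$. That sum is $O(\log T)$, so for large $T$ the truncation in Lemma 3 does not affect it. The double sum in Lemma 3 is therefore at least
$$\frac12\Big(\sum_{i\ge2}\Delta_in_i\Big)^2-\frac12\sum_{i\ge2}\Delta_i^2n_i=\Big(\frac12+o(1)\Big)\Big(\sum_{i\ge2}\Delta_ia_i\Big)^2\log^2T .$$
Take $T=\lfloor T_\epsilon/2\rfloor$, apply (1), and let $a_i\uparrow1/d_i$.

Now suppose that the policy is told $\lambda$. For each $\epsilon$, fix its input at $\mu_1-\epsilon$. This gives an ordinary policy $\pi_\epsilon$, which can be run at any arrival rate. For each alternative $\mu'$ of Section B.2, the hypothesis and Lemma 1 bound $W_\infty(\mu_1-\epsilon,\mu')$ under $\pi_\epsilon$, uniformly for small $\epsilon$. By Lemma 2, inequality (6) then holds for $\pi_\epsilon$ at $T=\lfloor T_\epsilon/2\rfloor$, with $C'$ independent of $\epsilon$. The argument above applies unchanged. ∎

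### B.4 Proof of Theorem 2

Let $\gamma=\limsup_Tw(T)/\log^2T$. As $\epsilon\to0$, the horizon $T_\epsilon$ takes every large integer value. By (1), it suffices to prove that $\gamma\ge\mu_1r^2/2$. We may assume that $\gamma<\infty$.

**Most samples are free.** Define
$$\mathcal E_k=\{\rho_k<\infty,\ B_{\rho_k}\le\sqrt k\}.$$
We have $\mathbb E^0B_{k^3}\le w(k^3)/\Delta=O(\log^2k)$. By (4), $L_{k^3}+B_{k^3}\ge2k$ with probability tending to one. Markov's inequality then gives $\mathbb P^0(\mathcal E_k)\to1$. On $\mathcal E_k$, the counts $F_i(k)=N_i(\rho_k+1)$ satisfy
$$\sum_{i\ge2}F_i(k)\le k+\sqrt k.\tag{8}$$

Fix $m>1$, and take $T=\lceil e^\ell\rceil$ for a large real $\ell$. Since $G_t\ge\mu_1L_t$,
$$\min\{G_{\tau_{i,n}},\log^2T\}\ge\mu_1\sum_{k\le m\ell}\mathbb 1\{\rho_k<\tau_{i,n}\}.$$
On $\mathcal E_k$, we have $\rho_k<\tau_{i,n}$ exactly when $n>F_i(k)$. Lemma 3 thus yields
$$(1+o(1))\,w(2T)+o(1)\ge\mu_1\sum_{k\le m\ell}\mathbb E^0\Big[\mathbb 1_{\mathcal E_k}\sum_{i\ge2}\Delta_i\big(a_i\ell-F_i(k)\big)^+\Big].\tag{9}$$

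**Averaging over horizons.** Fix $\gamma'>\gamma$. The left-hand side of (9) is at most $\gamma'\ell^2$ for all $\ell\ge\ell_0$, if $\ell_0$ is large enough. Divide by $\ell^3$ and integrate over $[\ell_0,mx]$, for large $x$:
$$\gamma'\log\frac{mx}{\ell_0}\ge\mu_1\sum_{m\ell_0\le k\le x}\mathbb E^0\Big[\mathbb 1_{\mathcal E_k}\sum_{i\ge2}\Delta_i\int_{k/m}^{mk}\frac{(a_i\ell-F_i(k))^+}{\ell^3}\,d\ell\Big].\tag{10}$$

Put $f_i=F_i(k)+a_ik/m$. The function $(a_i\ell-f_i)^+$ vanishes for $\ell\le k/m$. Hence the integral in (10) is at least
$$\int_0^\infty\frac{(a_i\ell-f_i)^+}{\ell^3}\,d\ell-\int_{mk}^\infty\frac{a_i}{\ell^2}\,d\ell=\frac{a_i^2}{2f_i}-\frac{a_i}{mk}.$$
Let $a=\sum_{i\ge2}a_i$. By Cauchy–Schwarz and (8), on $\mathcal E_k$ the sum over $i$ in (10) is at least
$$\frac{\big(\sum_{i\ge2}\sqrt{\Delta_i}\,a_i\big)^2}{2(k+\sqrt k+ak/m)}-\frac a{mk}.$$
Divide (10) by $\log x$ and let $x\to\infty$. Since $\mathbb P^0(\mathcal E_k)\to1$,
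$$\gamma'\ge\mu_1\Big[\frac{\big(\sum_{i\ge2}\sqrt{\Delta_i}\,a_i\big)^2}{2(1+a/m)}-\frac am\Big].$$
Let $m\to\infty$, $\gamma'\downarrow\gamma$ and $a_i\uparrow1/d_i$. ∎

## C UPPER BOUND PROOF

### C.1 Conventions and Concentration

We use the stack construction. Fix $\mu$ and $\delta\in(0,1)$. Let $\Lambda$ be either a single arrival rate in $(0,\mu_1)$ or the interval $[\mu_1-\Delta/2,\mu_1)$. The first case will give boundedness, and the second the heavy-traffic bounds.

A server is *slow* if $\mu_j<\lambda$. The set of slow servers is the same for all $\lambda\in\Lambda$. Choose $\eta>0$ small enough that the following hold.

- We have $\eta<\min_j\mu_j$, $\ \mu_1+\eta<1$ and $3\eta\le\Delta$.
- For all $\lambda\in\Lambda$, we have $3\eta\le\lambda$, and $\mu_j+3\eta\le\lambda$ for every slow $j$.
- For $i\ge2$, we have $\mathrm{kl}(\mu_i+\eta,\mu_1-\eta)\ge d_i/(1+\delta)$.
- For $i\ge2$, we have $(1+\delta)^{-1}\le r_i\psi(x,y)\le1+\delta$ whenever $|x-\mu_i|\le\eta$ and $|y-\mu_1|\le\eta$.

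Below, $C$ and $c$ are positive constants that may change from line to line. They depend on $\mu$, $\delta$ and $\Lambda$, but not on $\lambda\in\Lambda$.

Let $\bar X_{j,n}$ be the mean of the first $n$ entries of $X_j$. Let $\nu_j\ge1$ be the smallest integer such that $|\bar X_{j,n}-\mu_j|\le\eta$ for all $n\ge\nu_j$. Define $\nu_0$ in the same way for the arrivals, and put $\nu=\max_{0\le j\le K}\nu_j$. By Hoeffding's inequality, $\mathbb P(\nu>n)\le Ce^{-cn}$.

With $\mathrm{kl}^+(x,y)=\mathrm{kl}(x,y)\mathbb 1\{x<y\}$, set
$$H_j=\sup_{n\ge1}\exp\Big(\frac n2\,\mathrm{kl}^+(\bar X_{j,n},\mu_j-\eta)\Big).$$
Then $0\le\log H_j\le C\nu$. By the definition of the index, in a busy slot,
$$U_j(t)<\mu_j-\eta\quad\Longrightarrow\quad Q_t<H_j\ \text{ and }\ N_j(t)<\nu_j.\tag{11}$$

**Lemma 4.** *For every $j$, $\ \mathbb E[H_j^2\nu^2]\le C$.*

*Proof.* The function $x\mapsto\mathrm{kl}(x,\mu_j)-\mathrm{kl}(x,\mu_j-\eta)$ is affine and decreasing. For $x\le\mu_j-\eta$ it is therefore at least $\mathrm{kl}(\mu_j-\eta,\mu_j)\ge2\eta^2$. Chernoff's bound gives, for $y\ge0$,
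$$\mathbb P\big(n\,\mathrm{kl}^+(\bar X_{j,n},\mu_j-\eta)>y\big)\le e^{-y-2n\eta^2}.$$
This event is empty unless $n>y/\mathrm{kl}(0,\mu_j-\eta)$. Summing over such $n$ gives $\mathbb P(2\log H_j>y)\le Ce^{-(1+c)y}$. So $H_j$ has a finite moment of some order larger than 2, and Hölder's inequality concludes. ∎

### C.2 Counting Slots

The two lemmas of this section hold on every sample path. Put $k_n=n^2+K(n+1)+1$.

**Lemma 5.** *If $N_i(t)\le n$, then $L_t<k_n$. If also $i\ge2$, then*
$$L_t\le(1+\delta)^3\,\frac{nr}{r_i}+C\nu^2 .$$

*Proof.* Before $t$, an idle slot of rank $k>n^2$ is forced, and it goes to a server whose count is at most $n$. There are at most $K(n+1)$ such slots. This proves the first claim.

For the second, split the idle slots before $t$ into three groups. Forced slots go to servers with count below $\sqrt{L_t}$, so there are at most $K(\sqrt{L_t}+1)$ of them. At most $\nu^2$ slots have rank below $\nu^2$.

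In every remaining slot $s$, all counts are at least $\nu$. Hence $J=1$, and the chosen server $j$ satisfies $N_j(s)\le(1+\delta)^2nr_j/r_i$. There are at most $(1+\delta)^2nr/r_i+K$ such slots. Altogether,
$$L_t\le(1+\delta)^2nr/r_i+\nu^2+2K+K\sqrt{L_t}.$$
Conclude with $K\sqrt{L_t}\le\frac{\delta}{1+\delta}L_t+C$. ∎

Call a mistake *optimistic* if $U_1(t)\ge\mu_1-\eta$, and *pessimistic* otherwise. Call a busy slot *blind* if $U_j(t)<\mu_j-\eta$ for every server $j$ that is not slow. Let $V_t(q)$ be the number of slots $s<t$ in which $1\le Q_s\le q$ and a slow server is used, and put $V_t=V_t(\infty)$.

**Lemma 6.** *Let $j$ be any server that is not slow, and let $q\ge1$.*

1. *At most $C(\nu+\log q)$ optimistic mistakes are ever made with $Q_t\le q$.*
2. *Every blind slot satisfies $t\le C(H_j+\nu)$.*
3. *$V_\infty(q)\le C(H_j+\nu+\log q)$.*

*Proof.* Consider the busy slots with $Q_t\le q$ in which the chosen server $i$ has $U_i(t)\ge\mu_i+2\eta$. In such a slot either $N_i(t)<\nu$ or, by Pinsker's inequality, $\eta^2N_i(t)\le\log q$. So there are at most $C(\nu+\log q)$ of these slots.

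An optimistic mistake has $U_i(t)\ge\mu_1-\eta\ge\mu_i+2\eta$, which proves claim 1. A slow server used in a busy slot that is not blind has $U_i(t)\ge\lambda-\eta\ge\mu_i+2\eta$. Claim 3 therefore follows from claim 2.

Let $t$ be blind. By (11), $Q_t<H_j$, and each server that is not slow has been used fewer than $\nu$ times. A slow server $i$ has offered at most $(\lambda-2\eta)N_i(t)+\nu$ services. At least $(\lambda-\eta)t-\nu$ jobs have arrived. Hence $H_j>Q_t\ge\eta t-(K+1)\nu$. ∎

### C.3 The Height of the Queue

**Lemma 7.** *Let $\sigma$ be an $(\mathcal F_t)$-stopping time, possibly infinite, and let $q\ge1$ be an integer. Then*
$$\mathbb E[Q_\sigma\mathbb 1\{\sigma<\infty\}]\le\mathbb E[\lambda L_\sigma+V_\sigma],\tag{12}$$
$$\mathbb E\sum_{t<\sigma}\mathbb 1\{Q_t=q\}\le C\,\mathbb E[L_\sigma+V_\sigma(q)].\tag{13}$$
*For an $(\mathcal F_t^i)$-stopping time, both bounds hold conditionally on $X_i$, with $N_i(\sigma)$ added inside the expectations on the right.*

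*Proof.* The drift of $Q$ equals $\lambda$ in an idle slot. In a busy slot it is at most 1 if the server is slow, and at most 0 otherwise. Stopping at $\sigma\wedge T$ and applying Fatou's lemma gives (12).

For (13) we use a discrete Tanaka argument on the nonnegative process $\min\{Q_t,q\}$, which starts at 0. Its drift equals that of $Q$ when $Q_t<q$, and is 0 when $Q_t>q$. When $Q_t=q$ it is $-\mu_{I_t}(1-\lambda)\le-c$. Hence
$$0\le\mathbb E[L_\sigma+V_\sigma(q)]-c\,\mathbb E\sum_{t<\sigma\wedge T}\mathbb 1\{Q_t=q\},$$
and we let $T\to\infty$.

In the filtration $(\mathcal F^i_t)$, the drifts are unchanged in slots with $I_t\ne i$. Each slot with $I_t=i$ moves either process by at most 1 and accounts for at most one visit to $q$. This gives the conditional versions. ∎

Let $\overline Q_k=\max\{1,\sup_{t\le\rho_k}Q_t\}$. If $\rho_k=\infty$, the supremum runs over all slots.

**Lemma 8.** *For every integer $k\ge1$ and every real $q\ge1$,*
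$$\mathbb P(\overline Q_k\ge q)\le C\,\frac{k+\log q}{q},\qquad \mathbb E[V_{\rho_k}^2]\le C\log^2(k+1),\tag{14}$$
$$\mathbb E[\overline Q_k\mathbb 1\{\overline Q_k\ge q\}]\le\frac Cq+Ck\Big(q+\frac1\epsilon\Big)e^{-\epsilon q}.\tag{15}$$

*Proof.* It suffices to prove the tail bounds for integers $q\ge12$.

Apply (12) to the minimum $\sigma$ of $\rho_k$ and the hitting time of $q$. Then $L_\sigma\le k$ and $V_\sigma\le V_\infty(q)$. Lemma 6 with $j=1$ and Lemma 4 give the first bound in (14). That bound implies $\mathbb E\log^2\overline Q_k\le C\log^2(k+1)$. The second follows, because $V_{\rho_k}\le C(H_1+\nu+\log\overline Q_k)$.

For (15), let $h=\lceil q/3\rceil$. Let $\mathcal A$ be the event that $H_1\le h$ and that at most $q/3$ optimistic mistakes are made with $Q_t\le q$. By Lemmas 4 and 6, $\mathbb P(\mathcal A^c)\le C/q^2$.

On $\mathcal A\cap\{\overline Q_k\ge q\}$, let $t$ be the hitting time of $q$, and let $s$ be the last visit to $h$ before $t$. Then $s<\rho_k$. By (11), no mistake in $[s,t)$ is pessimistic, so this interval contains at most $q/3$ mistakes. Therefore
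$$\sum_{u=s}^{t-1}\mathbb 1\{I_u=1\}(A_u-S_u)\ge q-h-\frac q3\ge\frac q4.\tag{16}$$

Take $\theta$ as in (3). Then $\theta\ge4\epsilon$, and $\mathbb E[e^{\theta(A_u-S_u)}\mid\mathcal F_u]=1$ on $\{I_u=1\}$. For each fixed $s$, the maximal inequality for nonnegative martingales shows that, given $\mathcal F_s$, the probability that (16) holds for some $t$ is at most $e^{-\epsilon q}$.

By (13) and (14), the expected number of slots $s<\rho_k$ with $Q_s=h$ is at most $Ck$. A union bound over $s$ gives
$$\mathbb P(\overline Q_k\ge q)\le Cq^{-2}+Cke^{-\epsilon q}.$$
Integrating this tail proves (15). ∎

### C.4 The Cost of Mistakes

**Lemma 9.** *Let $Y$ be the sum of $Q_t$ over all pessimistic mistakes. Then $\mathbb EY\le C$.*

*Proof.* Suppose first that all servers $j\ge2$ are slow. Every pessimistic mistake is then blind. By (11) and Lemma 6, $Y\le CH_1(H_1+\nu)$, and Lemma 4 applies.

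Otherwise, let $j\ge2$ be a server that is not slow. Condition on $X_1$, which fixes $H_1$ and $\nu_1$. Let $\sigma$ be the first $t$ with $N_1(t)=\nu_1$. By (11), every pessimistic mistake has $t<\sigma$ and $Q_t<H_1$.

Lemma 5 gives $L_\sigma\le C\nu^2$. For $q<H_1$, Lemma 6 and the bound $\log H_1\le C\nu$ give $V_\sigma(q)\le C(H_j+\nu)$. Multiply the conditional version of (13) by $q$, sum over $q<H_1$, and take expectations:
$$\mathbb EY\le C\,\mathbb E[H_1^2(\nu^2+H_j)].$$
This is at most $C$, by Lemma 4 and the independence of $H_1$ and $H_j$. ∎

For $i\ge2$ and $n\ge0$, write $\tau=\tau_{i,n+1}$ and define
$$x_{i,n}=\mathbb E\big[Q_\tau\mathbb 1\{\tau<\infty\text{ and slot }\tau\text{ is an optimistic mistake}\}\big].$$
Put $n_i^+=2(1+\delta)^2\log(1/\epsilon)/d_i$.

**Lemma 10.** *For every $n\ge0$,*
$$x_{i,n}\le(1+\delta)^3\mu_1\frac{nr}{r_i}+C\log(n+2).$$
*For $n\ge n_i^+$, we also have $x_{i,n}\le Ce^{-cn}$.*

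*Proof.* Since $N_i(\tau)\le n$, Lemma 5 gives $\tau\le\rho_{k_n}$. The first claim follows from (12), with $L_\tau$ bounded by Lemma 5 and $V_\tau\le V_{\rho_{k_n}}$ bounded by (14).

For the second claim, define
$$D_n=\{\bar X_{i,n}>\mu_i+\eta\},\qquad q_n=\exp\Big(\frac{nd_i}{2(1+\delta)}\Big).$$
The event $D_n$ depends only on $X_i$ and has probability at most $e^{-2n\eta^2}$. The conditional version of (12), Cauchy–Schwarz and (14) give
$$\mathbb E[\mathbb 1_{D_n}Q_\tau\mathbb 1\{\tau<\infty\}]\le\mathbb E[\mathbb 1_{D_n}(k_n+V_{\rho_{k_n}}+n)]\le Ce^{-cn}.$$

Outside $D_n$, an optimistic mistake at $\tau$ requires
$$2\log Q_\tau\ge n\,\mathrm{kl}(\mu_i+\eta,\mu_1-\eta),\qquad\text{hence}\qquad \overline Q_{k_n}\ge Q_\tau\ge q_n.\tag{17}$$
For $n\ge n_i^+$ we have $q_n\ge\epsilon^{-(1+\delta)}$. It follows that $1/\epsilon\le q_n$ and $\epsilon q_n\ge q_n^{\delta/(1+\delta)}$. By (15), the contribution of $D_n^c$ is at most
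$$\frac C{q_n}+Ck_nq_n\exp\big(-q_n^{\delta/(1+\delta)}\big)\le Ce^{-cn}.\qquad∎$$

### C.5 Proof of Theorem 3

**Total regret.** We have $W_\infty\le\mathbb EY+\sum_{i\ge2}\Delta_i\sum_{n\ge0}x_{i,n}$. By Lemmas 9 and 10,
$$W_\infty\le(1+\delta)^3\mu_1\sum_{i\ge2}\Delta_i\,\frac r{r_i}\,\frac{(n_i^+)^2}2+C\sum_{i\ge2}(n_i^++1)\log(n_i^++2).$$
Since $\Delta_i/d_i^2=r_i^2$, the first term equals $(1+\delta)^7\,\Gamma(\mu)\log^2(1/\epsilon)$. The second is at most $\delta\,\Gamma(\mu)\log^2(1/\epsilon)+C$.

Now apply Lemma 1. Taking $\Lambda$ to be a single rate shows that the algorithm is bounded. Taking $\Lambda=[\mu_1-\Delta/2,\mu_1)$ and rescaling $\delta$ gives the stated bound on $R_\infty$.

**Excess queue length.** For $\epsilon\le\Delta/2$, all suboptimal servers are slow. Pessimistic mistakes are then blind, so there are at most $C(H_1+\nu)$ of them. By (17) and (14), the expected number of optimistic mistakes with server $i$ is at most
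$$1+\sum_{n\ge1}\big[\mathbb P(D_n)+\mathbb P(\overline Q_{k_n}\ge q_n)\big]\le C.$$
Thus $\mathbb EB_\infty\le C$, and (2) gives $\sup_t\mathbb E[Q_t-Q_t^*]\le C$.

**Existence of the limit.** By the regret bound and (1), the algorithm has $\gamma<\infty$ in the notation of Section B.4. Hence $\mathbb P^0(\mathcal E_k)\to1$, and (8) and (9) hold.

Lemma 5 is a pathwise statement that does not involve the arrival rate, so it also holds under $\mathbb P^0$. On $\mathcal E_k$ it gives, for every $i\ge2$,
$$F_i(k)\ge(1+\delta)^{-3}(k-C\nu^2)\,\frac{r_i}r .$$
Since $\delta$ is arbitrary, this and (8) imply $\mathbb E^0[\mathbb 1_{\mathcal E_k}|F_i(k)-kr_i/r|]=o(k)$.

Take $m>\max\{1,\max_ia_ir/r_i\}$. The right-hand side of (9) is then
$$\mu_1\sum_{i\ge2}\Delta_i\sum_{k\ge1}\Big(a_i\ell-\frac{kr_i}r\Big)^++o(\ell^2)=\frac{\mu_1\ell^2}2\sum_{i\ge2}\Delta_ia_i^2\,\frac r{r_i}+o(\ell^2).$$
Letting $a_i\uparrow1/d_i$ and using the monotonicity of $w$ gives $\liminf_Tw(T)/\log^2T\ge\mu_1r^2/2$. By (1),
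$$\liminf_{\epsilon\to0}\frac{\epsilon\,R_\infty(\mu_1-\epsilon,\mu)}{\log^2(1/\epsilon)}\ge\Gamma(\mu),$$
which matches the upper bound. ∎
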